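# The Tradeoff Between Locality and Memory in LQR Control of the Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Quadratic Regulator (LQR) problem for the diffusion equation on a circle is considered over linear time-invariant state feedback controllers with $n$ states per point and radius $r$. Radius $r$ means differential order $2r$ in the continuum and $r$ hops on a mesh. No bound is placed on the gains or speed of the controller. This design problem is non-convex. It is shown that, in the limit of a long circle, its optimal relative loss against the centralized LQR lies between $\frac34q^{nr+2}$ and $10\,q^{nr+1/2}$. The base $q$ is explicit, and in the continuum it equals $e^{-2\pi}$ for every diffusivity and cost weight. The lower bound covers spatially varying controllers, and the upper bound is met by an explicit internally stable implementation. A corresponding law is proved for chains of heterogeneous subsystems whose LQR gain decays exponentially and whose length is a multiple of $r$. There, the least state dimension per site is the numerical off-diagonal rank of the gain divided by $r$, up to an additive constant and logarithmic factors in the tolerance.

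## I. Introduction

The optimal feedback for a spatially distributed system generally connects every sensor to every actuator. An array of subcontrollers that replaces it is limited in two ways: each unit reaches only nearby units, and each unit has few states. The two resources interact, since stored signals can relay information beyond the communication radius. Jensen and Bamieh [1] point to an apparent tradeoff between state dimension and distributed realizability. Emerick, Chhatoi and Bamieh [2] model local controllers in the continuum as differential operators and ask which order a task requires. They leave controllers with internal fields to future work.

Most quantitative results restrict the reach of a gain or of a closed-loop map. Spatial decay of the LQR gain [3] makes its truncation near-optimal [4]. *System Level Synthesis* (SLS) [5] constrains the closed-loop maps, which keeps the problem convex. In discrete time, Zhou and Matias [6] use SLS to show that logarithmic ranges and memory horizons suffice on networks of polynomial growth. McCurdy, Gusty and Jensen [7] develop SLS for the diffusion equation in continuous time and space, and leave the locality-constrained problem unsolved.

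Closer to our constructions is work on rational and low-rank structure. Lenczner and Yakoubi [8] approximate Riccati solutions by functional calculus for semi-decentralized hardware. Rice and Verhaegen [9] compute distributed controllers with sequentially semi-separable matrices. Massei and Saluzzi [10] bound the off-diagonal singular values of Riccati solutions from above by Zolotarev numbers. These works supply good approximations, but *they do not determine the best cost that a controller with a given radius and state dimension can achieve.*

We address this question for continuous-time, linear time-invariant, noise-free state feedback with unrestricted gains. The results are the following.

- For the diffusion equation on a long circle, the optimal relative loss is $q^{nr+O(1)}$, with explicit constants valid for all $n$, $r$ and mesh sizes. In the continuum, the least product $nr$ that gives loss $\varepsilon$ is $\frac1{2\pi}\log\frac1\varepsilon$, up to an additive error of at most $2.05$ (Theorem 1).
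- The upper bound is met by an internally stable local controller. A single auxiliary diffusion equation brings the cost within $0.1\%$ of the centralized optimum (Section V).
- Confining the closed-loop maps to a fixed number of hops makes the relative loss diverge under mesh refinement, whatever the state dimension (Proposition 3).
- For a chain with $N$ states per site, an exponentially decaying gain and length divisible by $r$, the least state dimension is determined to within $4N$ states and a squared logarithm in the tolerance (Theorem 2).

As in Hankel-norm model reduction [11], the lower bounds come from a rank constraint. Here the constraint acts across cuts in space, on the closed-loop maps.

## II. Notation & Mathematical Preliminaries

Fix a mesh size $h\ge0$. If $h=0$, then $\mathbb T$ is a circle of length $L$. If $h>0$, then $\mathbb T$ is a ring of $L/h$ equally spaced points, with $L/h$ even, and spatial integrals are sums weighted by $h$. Spatial frequencies are $\kappa\in(2\pi/L)\mathbb Z$, taken modulo $2\pi/h$ if $h>0$. We write
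$$\langle\varphi\rangle=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\varphi(\kappa)\,d\kappa ,$$
where the integral runs over $\mathbb R$ if $h=0$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\hat{\mathbb C}$ is the Riemann sphere.

For $0<a<1$, let $q(a)=\exp\big(-\pi\mathsf K(\sqrt{1-a^4})/\mathsf K(a^2)\big)$, where $\mathsf K$ is the complete elliptic integral of the first kind as a function of the modulus. This function is increasing, and $q(\tan\frac\pi8)=e^{-2\pi}$. We use two classical facts [12], [13].

**(F1)** The complement in $\hat{\mathbb C}$ of $[-a,a]\cup\{x\in\mathbb R\cup\{\infty\}:|x|\ge1/a\}$ is conformally equivalent to the annulus $q^{1/4}<|\zeta|<q^{-1/4}$.

**(F2)** (Zolotarev) For each $d\ge1$ there are $x_1,\dots,x_d\in(-a,a)$, placed symmetrically about $0$, such that
$$\max_{|x|\le a,\ x\in\mathbb R}\ \prod_{j=1}^d\left|\frac{x-x_j}{1-x_jx}\right|\le2q^{d/4}.$$

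## III. Problem Set Up

The plants and controllers have the form
$$\dot\psi=A\psi+Bu+w,\tag{1}$$
$$\dot\xi=A_K\xi+B_K\psi,\qquad u=C_K\xi+D_K\psi,\tag{2}$$
with real coefficients. For $w=0$, $\psi(0)=\psi_0$ and $\xi(0)=0$, the cost of the controller $K$ is
$$J(K;\psi_0)=\int_0^\infty\|C\psi\|^2+\|u\|^2\,dt .$$
Its sum over an orthonormal basis of initial states is the squared $\mathcal H_2$ norm $J(K)$. The centralized LQR gain is $K_\star$, with costs $J_\star(\psi_0)$ and $J_\star$. We set $A_\star=A+BK_\star$.

### A. Diffusion Dynamics

The problem of [7] is $\partial_t\psi=\alpha\partial_\theta^2\psi+u+w$ with $C=\gamma I$. Measuring time in units of $1/\gamma$ and length in units of $\sqrt{\alpha/\gamma}$, and rescaling $u$, gives $\alpha=\gamma=1$. The unit circle then has length $L=2\pi\sqrt{\gamma/\alpha}$.

Accordingly, let $B=C=I$. Let $A$ be $\partial_\theta^2$ if $h=0$, and the centered second difference if $h>0$. The symbol of $-A$ is
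$$\lambda(\kappa)=\kappa^2\quad(h=0),\qquad\lambda(\kappa)=\tfrac4{h^2}\sin^2\tfrac{\kappa h}2\quad(h>0).$$
It takes values in $[0,\Lambda]$, where $\Lambda=4/h^2$. For $h=0$ we regard $[0,\Lambda]=[0,\infty]$ as compact. Put
$$y=\sqrt{1+\lambda^2},\qquad k=y-\lambda=\frac1{y+\lambda}.\tag{3}$$
The scalar Riccati equation shows that $K_\star$ has symbol $-k$ and that $J_\star=\sum_\kappa k$ [3], [7].

### B. Local Controllers

**Definition 1.** A controller (2) belongs to $\mathcal K(n,r)$ if $\xi$ has $n$ components at each point, $B_K$ and $D_K$ act pointwise, and the following holds.

- On a mesh or a chain, $A_K$ and $C_K$ couple only sites at most $r$ hops apart.
- In the continuum, $A_K$ and $C_K$ are differential operators of order at most $2r$. All coefficients are smooth. Either they are all constant, or the coefficient of $\partial_\theta^{2r}$ in $A_K$ is invertible at every point.

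The controller is *internally stabilizing* if the closed loop is exponentially stable. In the continuum, this means that the closed-loop differential operator generates an exponentially stable $C_0$-semigroup on $L^2(\mathbb T)\oplus H^{2r}(\mathbb T)^n$.

On a mesh, these are the network realizations of [14]: each unit uses its own sensor and actuator and reads the states of nearby units. Spatial invariance is not assumed.

### C. Optimal Control Formulation

The quantity of interest is the optimal relative loss
$$\Delta_L(n,r)=\inf\left\{\frac{J(K)}{J_\star}-1\ :\ K\in\mathcal K(n,r)\text{ internally stabilizing}\right\}.\tag{4}$$
This combines a fixed-order constraint with a structural constraint.

## IV. Closed-Loop Formulation of the Constrained Problem

### A. Closed-Loop Mappings

For an internally stabilizing $K$, let $\Phi^\psi(s)$ and $\Phi^u(s)$ be the transfer functions from $w$ to $\psi$ and $u$. For $K_\star$ they are $\Phi_\star^\psi=(sI-A_\star)^{-1}$ and $\Phi_\star^u=K_\star\Phi_\star^\psi$. Define
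$$E(s)=\Phi^u(s)-K_\star\Phi^\psi(s).$$
The first lemma records two standard identities.

**Lemma 1.** *For every internally stabilizing $K$,*
$$J(K;\psi_0)-J_\star(\psi_0)=\frac1{2\pi}\int_{\mathbb R}\|E(\mathrm i\omega)\psi_0\|^2d\omega,\tag{5}$$
$$\Phi^\psi-\Phi^\psi_\star=\Phi^\psi_\star BE.\tag{6}$$

*Proof.* Completing the square with the Riccati solution shows that the left side of (5) is $\int_0^\infty\|u-K_\star\psi\|^2dt$. In the continuum this is done mode by mode. Plancherel's theorem gives (5). Substituting $\Phi^u=K_\star\Phi^\psi+E$ into $(sI-A)\Phi^\psi-B\Phi^u=I$ gives (6). ∎

The next lemma is the only restriction on the controller's structure that the lower bound uses. It is a form of the rank property of inverses of band matrices [15].

**Lemma 2.** *Let $K\in\mathcal K(n,r)$ internally stabilize the diffusion equation. Fix $\omega\in\mathbb R$ and a closed arc $\mathcal I\subset\mathbb T$. As $w$ ranges over inputs that vanish on $\mathcal I$ except possibly at its endpoints, the restrictions of $\Phi^\psi(\mathrm i\omega)w$ to $\mathcal I$ span a space of dimension at most $2(nr+1)$.*

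*Proof.* See Appendix A. ∎

Thus $n$ and $r$ enter through their product. The main result shows that this count gives the correct exponential rate.

**Theorem 1.** *Consider the diffusion equation with mesh size $h\ge0$, and let*
$$a=\tan\left(\tfrac14\arctan\Lambda\right),\qquad q=q(a).\tag{7}$$
*Then $q\le e^{-2\pi}$, with equality for $h=0$. For all $n\ge0$ and $r\ge1$ the following hold.*

*(a) There is a spatially invariant, internally stabilizing $K\in\mathcal K(n,r)$, with coefficients independent of $L$, such that for every $L$ and $\psi_0$,*
$$J(K;\psi_0)\le\left(1+10\,q^{nr+1/2}\right)J_\star(\psi_0).$$

*(b) The optimal loss satisfies*
$$\tfrac34\,q^{nr+2}\le\liminf_{L\to\infty}\Delta_L(n,r)\le\sup_L\Delta_L(n,r)\le10\,q^{nr+1/2}.\tag{8}$$

Since $10q^{1/2}<1$ and $q^{0.05}<\frac34$, a loss of at most $\varepsilon\in(0,1)$ for all $L$
$$\text{is achievable if }\ nr\ge\frac{\log(1/\varepsilon)}{\log(1/q)},\qquad\text{and requires }\ nr\ge\frac{\log(1/\varepsilon)}{\log(1/q)}-2.05 .$$
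The lower bound is a statement about long circles. On a fixed finite ring, enough states can interpolate the optimal gain at every mode.

Proposition 1 below proves the lower bound. Proposition 2 and Section V prove (a), which implies the upper bound in (8).

### B. Analytical Bounds

At $s=\mathrm i\omega$, the symbol of $\Phi_\star^\psi$ is $\varphi=1/(s+y)$. We construct inputs on one side of a cut, and outputs on the other side, that diagonalize this operator exactly.

Let $\mathcal A$ be the class of bounded holomorphic functions on $\operatorname{Im}\kappa>0$ that are continuous up to $\mathbb R$ and are $2\pi/h$-periodic if $h>0$. These are Fourier transforms of distributions on a half-line. Put $\varrho=q^{-1/4}$ and $b_j=\varrho^j+\varrho^{-j}$.

**Lemma 3.** *For each $\omega\in\mathbb R$ there are $F_j,G_j\in\mathcal A$, $j\ge1$, such that*
$$\langle\varphi\,G_iF_j\rangle=-2\langle1/y\rangle\,\delta_{ij},\tag{9}$$
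*and, on the real axis,*
$$|F_j|\le\frac{b_j}{\varrho-\varrho^{-1}},\qquad|\varphi\,G_j|\le\frac{b_1b_j\sqrt{1+\omega^2}}y.\tag{10}$$

*Proof.* See Appendix B. ∎

By Lemma 2, a local controller cannot reproduce $nr+2$ of these pairings at both ends of an arc. Averaging over the position of the arc turns this failure into a loss per unit length.

**Proposition 1.** $\liminf_{L\to\infty}\Delta_L(n,r)\ge\frac34q^{nr+2}$.

*Proof.* See Appendix C. ∎

For the upper bound, we first replace $k$ by a rational function of $\lambda$. Related uses of Zolotarev functions to approximate the square root appear in [16].

**Proposition 2.** *For each $m\ge0$ there is a real rational function $R(\lambda)$ of degree at most $m$, finite on $[0,\Lambda]\cup\{\infty\}$, with the following properties. On $[0,\Lambda]$ we have $\lambda+R>0$. The static gain with symbol $-R$ costs at most $1+9.7\,q^{m+1/2}$ times the optimum in every mode.*

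*Proof.* Regard $k$ as an independent variable, with
$$\lambda=\tfrac12(k^{-1}-k),\qquad y=\tfrac12(k^{-1}+k).\tag{11}$$
The two values of $k$ over a given $\lambda$ are exchanged by $k\mapsto-1/k$. On the branch (3), $k=\tan(\frac\pi4-\frac12\arctan\lambda)$. Hence the variable
$$x=\frac{k-k_0}{1+k_0k},\qquad k_0=\tan\left(\tfrac\pi4-\tfrac14\arctan\Lambda\right),\tag{12}$$
runs over $[-a,a]$ as $\lambda$ runs over $[0,\Lambda]$. The map (12) fixes $\pm\mathrm i$ and commutes with $k\mapsto-1/k$.

Take the points $x_j$ from (F2) with $d=2m+1$, and set
$$Z=(-1)^{m+1}\prod_{j=1}^{2m+1}\frac{x-x_j}{1+x_jx},\qquad R=\frac{k+Z}{1-kZ}.\tag{13}$$
The substitution $k\mapsto-1/k$ sends $Z$ to $-1/Z$ and fixes $R$. So $R$ is a rational function of $\lambda$.

After clearing denominators, $R$ is a quotient of polynomials in $k$ of degree at most $2m+2$. Both vanish at $k=\pm\mathrm i$, where $Z=\mp\mathrm i$. Hence $R$ has degree at most $m$ in $\lambda$. At $\lambda=\infty$ we may take $k=0$ and $x=-k_0\in(-1,1)$, so $R=Z$ is finite.

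By the symmetry of the $x_j$ and (F2), $Z^2\le4q^{m+1/2}\le4e^{-\pi}$ on $[0,\Lambda]$. There $0\le k\le1$, so $R$ is finite and
$$\lambda+R=y\,\frac{1+kZ}{1-kZ}>0 .$$
The cost of a mode with unit initial value is
$$\frac{1+R^2}{2(\lambda+R)}=k\,\frac{1+Z^2}{1-k^2Z^2}\le k\left(1+\frac{2Z^2}{1-Z^2}\right).$$
Finally, $8/(1-4e^{-\pi})<9.7$. ∎

## V. Internally Stable Implementation of the Controller

The gain $-R(-A)$ is not local. We obtain it as the steady state of stable local dynamics. To keep the exponent in Theorem 1, each state must carry a full $r$ poles of $R$.

**Lemma 4.** *Let $n\ge1$. Let $R$ be a real rational function, finite at $\infty$, with exactly $nr$ poles, all simple and outside $[0,\Lambda]$. Then*
$$R(\lambda)=d+c(\lambda)M(\lambda)^{-1}b,$$
*where $b$ and $d$ are constant, and $M$ and $c$ are real polynomial matrices of degree at most $r$ and sizes $n\times n$ and $1\times n$. Moreover, $-M(\lambda)/(1+\lambda)^r$ is Hurwitz for every $\lambda\in[0,\Lambda]$.*

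*Proof.* See Appendix D. ∎

We also need a uniform version of a standard singular perturbation estimate [17].

**Lemma 5.** *Let (1) and (2) be finite-dimensional. Suppose that $A_K$ and $A+BK_0$ are Hurwitz, where $K_0=D_K-C_KA_K^{-1}B_K$. For small $\tau>0$, the controller $K_\tau=(A_K/\tau,B_K/\tau,C_K,D_K)$ is internally stabilizing, and*
$$|J(K_\tau;\psi_0)-J(K_0;\psi_0)|=O(\sqrt\tau)\,\|\psi_0\|^2 .$$
*The threshold for $\tau$, the implied constant and the constants of exponential stability are uniform over compact sets of such data.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1(a).* Take $R$ from Proposition 2 with $m=nr$. If $n=0$, then $R$ is constant and we are done. Otherwise, split any multiple poles and add simple negative poles with small residues until Lemma 4 applies. This changes $R$ arbitrarily little on $[0,\Lambda]$, so Proposition 2 still holds with $9.8$ in place of $9.7$. The controller
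$$\tau\,\partial_t\xi=-M(-A)\xi+b\psi,\qquad u=-c(-A)\xi-d\psi\tag{14}$$
belongs to $\mathcal K(n,r)$.

In the mode with symbol $\lambda$, use the time $(1+\lambda)t$ and the state $\xi'=(1+\lambda)^r\xi$. The closed loop becomes
$$\dot\psi=\frac{-\lambda\psi+u}{1+\lambda},\qquad\tau'\dot\xi'=-\frac{M(\lambda)}{(1+\lambda)^r}\xi'+b\psi,\qquad u=-\frac{c(\lambda)}{(1+\lambda)^r}\xi'-d\psi,$$
where $\tau'=\tau(1+\lambda)^{1-r}\le\tau$. As $\lambda$ runs over $[0,\Lambda]$, these data form a compact family that satisfies the hypotheses of Lemma 5.

For small $\tau$, all modes are therefore uniformly exponentially stable in $(\psi,\xi')$. For $h=0$, this gives an exponentially stable semigroup on $L^2\oplus H^{2r}$. The rescaled modal costs differ from those of $-R$ by $O(\sqrt\tau)$, uniformly in $\lambda$. The rescaled optimal cost is $(1+\lambda)k\ge\frac12$. So one choice of $\tau$ gives the factor $1+10q^{nr+1/2}$ in every mode, and Plancherel's theorem completes the proof. ∎

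For $h=0$ and $n=r=1$, formula (13) gives, to four decimals,
$$\tau\,\partial_t\xi=\partial_\theta^2\xi-0.6944\,\xi+\psi,\qquad u=0.0180\,\psi-0.7323\,\xi .$$
The guaranteed loss for small $\tau$ is $10e^{-3\pi}<10^{-3}$. With two fields it is $10e^{-5\pi}<2\cdot10^{-6}$.

**Remark 1.** The proof of (a) uses only that $-A$ is self-adjoint with spectrum in $[0,\Lambda]$. By the spectral theorem, (14) has the same guarantee for graph Laplacians, and for Dirichlet or Neumann Laplacians in any dimension, with $\xi$ taking values in the domain of $A^r$.

**Remark 2.** The upper bound requires a controller that is fast relative to the plant. The lower bound holds at every speed.

## VI. Comparison with Closed-Loop Locality Constraints

The closed-loop maps of (14) are not spatially localized. Requiring them to be localized, as in SLS with support constraints, is much more restrictive on a fine mesh.

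**Proposition 3.** *Let $h>0$ and $L/h\ge2r+3$. Suppose that an internally stabilizing controller, of any state dimension, has $\Phi^\psi_{ij}=0$ whenever sites $i$ and $j$ are more than $r$ hops apart. Then $J(K)/J_\star\ge c_rh^{-2}$, where $c_r>0$ depends only on $r$.*

*Proof.* Use Euclidean norms, and start from a unit state at site $0$. The state stays in the sites $|i|\le r$, so $u_{r+1}=-h^{-2}\psi_r$.

In the time $t'=t/h^2$, these sites form a system that does not depend on $h$. Its inputs are the $h^2u_i$ with $|i|\le r$, and it is observable from $\psi_r=-h^2u_{r+1}$. Its initial state is therefore a bounded linear function of $h^2u$ on $0\le t'\le1$. This gives
$$c_r\le\int\|h^2u\|^2dt'=h^2\int\|u\|^2dt .$$
The optimal cost of a unit state is at most $1$, since $k\le1$. Summing over the sites proves the claim. ∎

In contrast, $\Delta_L(1,1)<10^{-3}$ for all $h$ and $L$. An infinite gap between the two notions of locality was found in [1] under an additional relative feedback constraint. Proposition 3 gives an unbounded gap for the standard LQR cost with no such constraint.

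## VII. Extension to Heterogeneous Chains

The product law does not depend on spatial invariance or on scalar dynamics. Consider (1) on sites $1,\dots,L$ of a line, with $\psi_i,u_i\in\mathbb R^N$. Let $A$ be block tridiagonal and $B$ block diagonal, possibly singular. Assume that $(A,B)$ is stabilizable and $(C,A)$ is detectable. Let $\mu\ge N$ satisfy
$$\|A\|,\|B\|\le\mu,\qquad\|e^{tA_\star}\|\le\mu e^{-t/\mu},\qquad\|(K_\star)_{ij}\|\le\mu e^{-|i-j|/\mu}.\tag{15}$$
Every such plant satisfies (15) for some $\mu$. The result below is uniform over plants that share one value of $\mu$.

Let $n(\varepsilon,r)$ be the least $n$ for which some internally stabilizing $K\in\mathcal K(n,r)$ satisfies
$$J(K;\psi_0)\le J_\star(\psi_0)+\varepsilon\|\psi_0\|^2\quad\text{for all }\psi_0.\tag{16}$$
Cutting the chain between two consecutive sites splits a matrix into four blocks. We call the two off-diagonal ones its *cut blocks*. Let $\nu(\delta)$ be the largest number of singular values exceeding $\delta$ in any cut block of $K_\star$.

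**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $\mu$, such that the following holds. If $0<\varepsilon<\varepsilon_0$, $r$ divides $L$, and $\ell=c\log(1/\varepsilon)$, then*
$$\frac{\nu(\sqrt{\varepsilon\ell})-N}r\ \le\ n(\varepsilon,r)\ \le\ \left\lceil\frac{\nu(\sqrt{\varepsilon/\ell})}r\right\rceil+3N .$$

*Proof.* See Appendix F. ∎

The upper bound is constructive. The resulting controller uses at most $4N$ more states per site than any controller that meets a tolerance smaller by a factor of order $\log^2(1/\varepsilon)$.

Realizing the leftward and rightward parts of a gain separately would double the leading term. The next lemma lets the two directions share the same states.

**Lemma 6.** *Let $r$ divide $L$, and let $K_0$ be a real gain whose cut blocks have rank at most $m$. Then $K_0$ is a limit of gains $D_K-C_KA_K^{-1}B_K$ of controllers in $\mathcal K(\lceil m/r\rceil+3N,r)$ with $A_K$ Hurwitz.*

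*Proof.* See Appendix G. ∎

## VIII. Conclusion

For linear time-invariant state feedback with unrestricted gains, the optimal loss for the diffusion equation on a long circle was shown to be $q^{nr+O(1)}$, with $q=e^{-2\pi}$ in the continuum. Radius and state dimension are thus interchangeable at the level of the exponent, and spatially varying designs cannot improve it. For chains with exponentially decaying gains, the same product was related to the singular values of the cut blocks of the centralized gain. Sharp lower bounds in higher spatial dimensions, and the tradeoff under a limit on controller speed, are not settled here.

## Appendix

### A. Proof of Lemma 2

Let $A_{\rm cl}$ be the closed-loop operator on $(\psi,\xi)$. The response to $w$ solves $(\mathrm i\omega I-A_{\rm cl})(\psi,\xi)=(w,0)$.

Let $h>0$. The equations at the interior sites of $\mathcal I$ are homogeneous. They are linearly independent, because $\mathrm i\omega I-A_{\rm cl}$ is invertible. Besides the unknowns at those sites, they involve only $\psi$ at the two endpoints and $\xi$ at $r$ sites on each side. So the unknowns outnumber the equations by at most $2+2nr$.

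Let $h=0$. In the interior of $\mathcal I$, the pair $(\psi,\xi)$ solves a homogeneous linear system of ordinary differential equations. If the leading coefficient of $A_K$ is invertible, solve for $\partial_\theta^{2r}\xi$ and then for $\partial_\theta^2\psi$. This gives a first-order system with smooth coefficients in $2nr+2$ unknowns.

If instead the coefficients are constant, the system is given by a square polynomial matrix. Its determinant is nonzero at $\kappa=0$, since $\mathrm i\omega$ is not an eigenvalue of $A_{\rm cl}$. The dimension of the solution space then equals the degree of the determinant [18, Ch. 3]. The column degrees are at most $2,2r,\dots,2r$, so this degree is at most $2+2nr$. ∎

### B. Proof of Lemma 3

For $h=0$, let $\mathbb D$ be the upper half-plane. For $h>0$, let $\mathbb D$ be the unit disc in the coordinate $z=e^{\mathrm i\kappa h}$. In both cases $\lambda$ maps $\mathbb D$ conformally onto $\hat{\mathbb C}\setminus[0,\Lambda]$.

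Let $\Omega$ be the preimage of $\hat{\mathbb C}\setminus[0,\Lambda]$ under the map $k\mapsto\lambda$ in (11). It is a two-sheeted cover of $\mathbb D$, branched at the two points where $\lambda=\pm\mathrm i$. These points are simple zeros of $y^2$. Exchanging the sheets changes the sign of $y$.

In the variable (12), $\Omega$ is the domain in (F1). So there is a conformal map $\zeta$ from $\Omega$ onto $\varrho^{-1}<|\zeta|<\varrho$, and we let the branch (3) correspond to the outer circle. The sheet exchange is an automorphism of the annulus that swaps its boundary circles. After a rotation it is $\zeta\mapsto1/\zeta$, and the branch points are $\zeta=\pm1$.

By reflection, $\zeta$ extends analytically across $\partial\mathbb D$, including $\kappa=\infty$ if $h=0$. On $\partial\mathbb D$ we use the branch (3) and write $\zeta=\varrho e^{\mathrm i\chi}$. The angle $\chi$ makes one full turn.

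We first compute $d\chi$. Consider the function
$$\frac y{\mathrm i\zeta}\frac{d\zeta}{d\kappa}.$$
It is unchanged by the sheet exchange, so it is single-valued on $\mathbb D$. Near a branch point $\kappa_0$ it is bounded, since $y=O(|\kappa-\kappa_0|^{1/2})$ and $d\zeta/d\kappa=O(|\kappa-\kappa_0|^{-1/2})$. It is also bounded near $\lambda=\infty$. Indeed, for $h>0$ we have $y=O(1/z)$ and $d\zeta/d\kappa=O(z)$, and for $h=0$ we have $y=O(\kappa^2)$ and $d\zeta/d\kappa=O(\kappa^{-2})$.

The function is therefore holomorphic on the closure of $\mathbb D$. On the boundary it equals the real quantity $y\,d\chi/d\kappa$, so it is constant. Normalizing gives, for continuous $H$,
$$\langle H(\zeta)/y\rangle=\frac{\langle1/y\rangle}{2\pi}\int_0^{2\pi}H(\varrho e^{\mathrm i\chi})\,d\chi.\tag{17}$$

Let $S_j=\zeta^j-\zeta^{-j}$, and define
$$F_j=\frac{S_j}{S_1},\qquad G_j=S_1S_j\left(1-\frac{s^2}{y^2}\right).$$
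Both $F_j$ and $S_iS_j$ are polynomials in $\zeta+1/\zeta$, so they are bounded and holomorphic on $\mathbb D$. The product $S_iS_j$ vanishes at the branch points. Hence $S_iS_j/y^2$ is also bounded and holomorphic, and $F_j,G_j\in\mathcal A$.

The function $S_iS_j/y^2$ vanishes at $z=0$ if $h>0$, and is $O(\kappa^{-4})$ if $h=0$. Cauchy's theorem gives $\langle S_iS_j/y^2\rangle=0$. Since
$$\varphi\,G_iF_j=\frac{S_iS_j}y-s\,\frac{S_iS_j}{y^2},$$
and the constant Laurent coefficient of $S_iS_j$ is $-2\delta_{ij}$, equation (17) gives (9).

On the real axis, $|S_j|\le b_j$ and $|S_1|\ge\varrho-\varrho^{-1}$. Also $\varphi G_j=S_1S_j(y-s)/y^2$, and $|y-s|\le y\sqrt{1+\omega^2}$ because $y\ge1$. This proves (10). ∎

### C. Proof of Proposition 1

Take any sequence of internally stabilizing controllers in $\mathcal K(n,r)$ with $L\to\infty$. Fix $\omega$, evaluate all transfer functions at $\mathrm i\omega$, and put $p=nr+2$.

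*Step 1: compact supports.* Call $f$ a test function if it has compact support in $[0,\infty)$ and is smooth when $h=0$. Write $\tilde f(\kappa)=\int f(\theta)e^{\mathrm i\kappa\theta}d\theta$.

Every $F\in\mathcal A$ is a pointwise limit on $\mathbb R$ of such transforms, with $\sup|\tilde f|\le\sup|F|$. To see this, convolve $F$ with a Fejér kernel. If $h=0$, also multiply by the transform of a smooth probability density supported in a short interval $(0,\eta)$.

Approximate $F_j$ and $G_j$, $j\le p$, in this way by $\tilde f_j$ and $\tilde g_j$. Since $|\varphi|\le1/y$, dominated convergence shows that $\langle\varphi\tilde g_i\tilde f_j\rangle$ and $\langle|\varphi\tilde g_i|^2\rangle$ converge to the corresponding quantities for $G_i$ and $F_j$. Let $\sigma$ be the least singular value of the matrix $[\langle\varphi\tilde g_i\tilde f_j\rangle]$. By (9), $\sigma\to2\langle1/y\rangle$ along the approximation. For now, keep the test functions fixed.

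*Step 2: the rank obstruction.* For $\theta_0\in\mathbb T$, let $\theta_1=\theta_0+L/2$ and $\mathcal I=[\theta_0,\theta_1]$. Take as inputs $w$ the $2p$ functions $f_j(\theta_0-\theta)$ and $f_j(\theta-\theta_1)$. Take as outputs $v$ the $2p$ functions $g_i(\theta-\theta_0)$ and $g_i(\theta_1-\theta)$. For large $L$, the inputs vanish in the interior of $\mathcal I$ and the outputs are supported in $\mathcal I$.

For an operator $X$, let $T(X)$ be the $2p\times2p$ matrix with entries $\int v\,Xw$. Lemma 2 gives $\operatorname{rank}T(\Phi^\psi)\le2p-2$.

The matrix $T(\Phi_\star^\psi)$ does not depend on $\theta_0$. Since $\varphi$ is even, its entries for a common endpoint are Riemann sums that converge to $\langle\varphi\tilde g_i\tilde f_j\rangle$. The entries for different endpoints contain the alternating factor $e^{\mathrm i\kappa L/2}$ and tend to zero. By (6) and the Eckart–Young theorem,
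$$\|T(\Phi^\psi_\star E)\|_{\rm HS}^2=\|T(\Phi^\psi)-T(\Phi^\psi_\star)\|_{\rm HS}^2\ge2\sigma^2-o(1),\tag{18}$$
uniformly in $\theta_0$.

*Step 3: averaging.* Let $v$ and $w$ be built from $g_i$ and $f_j$. The Cauchy–Schwarz inequality gives
$$\left|\int v\,\Phi_\star^\psi Ew\right|^2\le\left(\langle|\varphi\tilde g_i|^2\rangle+o(1)\right)\|Ew\|^2 .$$
Expand $w$ in the orthonormal Fourier basis $e_\kappa$. Averaging over $\theta_0$ removes the cross terms, whether or not $E$ is translation invariant. So the mean of $\|Ew\|^2$ is
$$\frac1L\sum_\kappa|\tilde f_j(\pm\kappa)|^2\|Ee_\kappa\|^2\le\sup|F_j|^2\,\frac{\|E\|_{\rm HS}^2}L .$$
Average (18) over $\theta_0$, let $L\to\infty$, and then pass to the limit in Step 1. Using (10), we obtain
$$8\langle1/y\rangle^2\le4\beta^2(1+\omega^2)\langle y^{-2}\rangle\liminf_{L\to\infty}\frac{\|E\|_{\rm HS}^2}L,\qquad\beta=\frac{\varrho^2+1}{\varrho^2-1}\sum_{j=1}^pb_j^2 .$$
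Both $k$ and $y^{-2}$ are at most $1/y$. Hence $\langle1/y\rangle^2\ge\langle k\rangle\langle y^{-2}\rangle$, and
$$\liminf_{L\to\infty}\frac{\|E(\mathrm i\omega)\|_{\rm HS}^2}L\ge\frac{2\langle k\rangle}{\beta^2(1+\omega^2)}.$$

*Step 4: integration.* Sum (5) over a basis and apply Fatou's lemma in $\omega$. This gives $\liminf(J(K)-J_\star)/L\ge\langle k\rangle/\beta^2$. Since $J_\star/L\to\langle k\rangle$, the lower limit of the relative loss is at least $\beta^{-2}$.

Finally, $\varrho^2\ge e^\pi$ and $p\ge2$, so
$$\sum_{j=1}^pb_j^2\le\frac{\varrho^{2p}}{1-e^{-\pi}}+2p+\frac1{e^\pi-1}\le1.053\,\varrho^{2p},\qquad\frac{\varrho^2+1}{\varrho^2-1}\le1.091 .$$
Thus $\beta\le1.15\,q^{-p/2}$ and $\beta^{-2}\ge\frac34q^p$. ∎

### D. Proof of Lemma 4

We split the poles into groups that are closed under conjugation. If $r$ is even, they form $n$ groups of size $r$. If $r$ is odd, the number of real poles has the parity of $n$. In that case, form groups of size $r$ from one real pole and $(r-1)/2$ pairs, using real poles in the pairs only if there are more than $n$ of them. If the real poles run out, divide the remaining poles into groups of $r$ conjugate pairs.

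Take $d=R(\infty)$. By partial fractions, it suffices to realize each group of size $r$ with one state and each group of size $2r$ with two states.

For a group of size $r$, let $M$ be its denominator, with the sign chosen so that $M>0$ on $[0,\Lambda]$. Let $b=1$, and let $c$ be the corresponding numerator.

For a group of size $2r$, write the denominator as $p_1p_2(\lambda-\sigma)(\lambda-\bar\sigma)$. Here $\sigma\notin\mathbb R$, and $p_1,p_2$ are monic real polynomials of degree $r-1$ that are positive on $\mathbb R$. Let $\phi=-\frac12\arg(-\sigma)$, and let $Q(\lambda)$ be the real $2\times2$ matrix of multiplication by $e^{\mathrm i\phi}(\lambda-\sigma)$. For $\lambda\ge0$, the argument of this number has modulus at most $|\phi|<\pi/2$. So $Q/(1+\lambda)$ has positive definite symmetric part on $[0,\infty]$. Set
$$M=\operatorname{diag}(p_1,p_2)\,Q,\qquad b=(1,\eta)^\top .$$
Then $M/(1+\lambda)^r$ is a positive diagonal matrix times $Q/(1+\lambda)$. The inverse of the diagonal factor is a Lyapunov matrix, which proves the Hurwitz property.

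The vector $(\xi_1,\xi_2)^\top=M^{-1}b$ satisfies
$$Q\xi=\left(\frac1{p_1},\frac\eta{p_2}\right)^\top,\qquad\xi_1+\mathrm i\xi_2=\frac{e^{-\mathrm i\phi}}{\lambda-\sigma}\left(\frac1{p_1}+\frac{\mathrm i\eta}{p_2}\right).$$
Choose a real $\eta\ne0$ such that $\xi_1+\mathrm i\xi_2$ has a pole at $\sigma$. The function $\xi_1-\mathrm i\xi_2$ has none there, so the residues of $\xi_1$ and $\xi_2$ at $\sigma$ are linearly independent over $\mathbb R$. A real combination of $\xi_1$ and $\xi_2$ therefore matches the required principal parts at $\sigma$ and $\bar\sigma$.

What remains is a real combination of $\lambda^j/p_1$ and $\lambda^j/p_2$ with $0\le j<r-1$. These are obtained from the entries of $\lambda^jQ\xi$, so $c$ has degree at most $r$. ∎

### E. Proof of Lemma 5

Put $A_0=A+BK_0$ and $e=\xi+A_K^{-1}B_K\psi$. Then
$$u=K_0\psi+C_Ke,\qquad\dot\psi=A_0\psi+BC_Ke,\qquad\dot e=\tau^{-1}A_Ke+A_K^{-1}B_K\dot\psi .$$
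Let $P$ and $Q$ solve $A_0^\top P+PA_0=-I$ and $A_K^\top Q+QA_K=-I$. For small $\tau$, the function $V=\psi^\top P\psi+e^\top Qe$ satisfies
$$\dot V\le-\|\psi\|^2-\tfrac1\tau\|e\|^2+O\big(\|e\|\|\psi\|+\|e\|^2\big)\le-\tfrac12\|\psi\|^2-\tfrac1{2\tau}\|e\|^2 .$$
This gives exponential stability. When $\xi(0)=0$, it also gives $\|e\|_{L^2}=O(\sqrt\tau)\|\psi_0\|$. Since $A_0$ is Hurwitz, $(\psi,u)$ differs in $L^2$ from the response under $K_0$ by $O(\sqrt\tau)\|\psi_0\|$. All constants are locally bounded functions of the data. ∎

### F. Proof of Theorem 2

Implied constants depend only on $\mu$.

*Lower bound.* Let $K\in\mathcal K(n,r)$ satisfy (16), and put $m=nr+N$. Fix a cut and label its two sides $1$ and $2$, in either order. Let $\Phi$ be $\Phi^\psi$ stacked on $\Phi^u$, and let $\Phi_{21}$ be its block from side $1$ to side $2$.

For inputs on side $1$, the closed-loop equations on side $2$ are homogeneous and linearly independent. They involve at most $m$ unknowns from side $1$. As in Appendix A, $\operatorname{rank}\Phi_{21}(\mathrm i\omega)\le m$.

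We next show that $\Phi_\star$ decays in space. Let $D_\eta=\operatorname{diag}(e^{\eta j}I_N)$. By (15), for small $|\eta|$ we have $\|D_\eta A_\star D_\eta^{-1}-A_\star\|=O(|\eta|)$ and $\|D_\eta K_\star D_\eta^{-1}\|=O(1)$. Also $\|\Phi_\star^\psi(\mathrm i\omega)\|\le\mu^2$. A Neumann series gives $\|D_\eta\Phi_\star(\mathrm i\omega)D_\eta^{-1}\|=O(1)$ for a fixed small $|\eta|$.

Let $P$ project onto the sites of side $1$ that are within distance $W$ of the cut. For a suitable $W=O(\log(1/\varepsilon))$, the last bound gives $\|(\Phi_\star)_{21}(I-P)\|\le\sqrt\varepsilon$.

Sum (5) over the at most $NW$ coordinate vectors in the range of $P$. It follows that some $\omega\in[0,1]$ has $\|E(\mathrm i\omega)P\|^2\le2\pi NW\varepsilon$. Fix this $\omega$. By (6) and the definition of $E$, $\|(\Phi-\Phi_\star)P\|=O(\sqrt{W\varepsilon})$.

Let $\Psi$ be $\Phi_\star$ with its $21$ block replaced by $\Phi_{21}P$. Then
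$$\operatorname{rank}\Psi_{21}\le m,\qquad\|\Psi-\Phi_\star\|=O(\sqrt{W\varepsilon}).$$
The inverse of $\Phi^\psi_\star$ is $\mathrm i\omega I-A_\star$, which has norm $O(1)$. So for small $\varepsilon$ the matrix $\Psi^\psi$ is invertible, and $\tilde K=\Psi^u(\Psi^\psi)^{-1}$ satisfies $\|\tilde K-K_\star\|=O(\sqrt{W\varepsilon})$.

If $v$ lies on side $1$ and $\Psi_{21}v=0$, then both $\Psi^\psi v$ and $\tilde K\Psi^\psi v$ lie on side $1$. These vectors $\Psi^\psi v$ form a subspace of codimension at most $m$ in side $1$. Hence $\operatorname{rank}\tilde K_{21}\le m$, and the $(m+1)$st singular value of $(K_\star)_{21}$ is $O(\sqrt{W\varepsilon})$. For large $c$, this gives $\nu(\sqrt{\varepsilon\ell})\le nr+N$.

*Upper bound.* Put $\delta=\sqrt{\varepsilon/\ell}$ and $m=\nu(\delta)$. Truncate the strictly lower block triangular part of $K_\star$ to a matrix $T$ of bandwidth $W=O(\log(1/\delta))$, with error at most $\delta$. We compress $T$ by successive projections of a realization, as is usual for such matrices [19].

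Let $P_i$, $P_{<i}$ and so on be the coordinate projections onto the indicated sites. Put $H_i=P_{\ge i}TP_{<i}$, and let $\Pi_i$ be the orthogonal projection onto the span of its leading $m$ left singular vectors. Then $\|(I-\Pi_i)H_i\|\le2\delta$.

The vectors $x_i=H_i\psi$ satisfy $x_{i+1}=P_{>i}x_i+TP_i\psi$ and $P_iT\psi=P_ix_i$. Define $\tilde T$ by
$$\tilde x_1=0,\qquad\tilde x_{i+1}=\Pi_{i+1}(P_{>i}\tilde x_i+TP_i\psi),\qquad P_i\tilde T\psi=P_i\tilde x_i .$$
The cut blocks of $\tilde T$ have rank at most $m$, because they factor through the ranges of the $\Pi_i$. The error $e_i=x_i-\tilde x_i$ obeys
$$e_{i+1}=\Pi_{i+1}P_{>i}e_i+(I-\Pi_{i+1})H_{i+1}\psi .$$
The two terms are orthogonal, so
$$\|e_{i+1}\|^2\le\|e_i\|^2-\|P_ie_i\|^2+4\delta^2\sum_{i-W<j\le i}\|\psi_j\|^2 .$$
Summing over $i$ gives $\|T-\tilde T\|^2\le4W\delta^2$, with no dependence on $L$.

Treat the upper triangular part in the same way, and keep the diagonal. This gives a gain $K_0$ whose cut blocks have rank at most $m$, with
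$$\|K_0-K_\star\|^2=O\big(\delta^2\log(1/\delta)\big)=O(\varepsilon/c)$$
once $\ell\le1/\varepsilon$. By (15), $A+BK_0$ is exponentially stable with uniform constants when $\varepsilon$ is small. By (5), the excess cost of $K_0$ is $O(\varepsilon/c)\|\psi_0\|^2$. Choose $c$ so that this is at most $\frac\varepsilon2\|\psi_0\|^2$, and then choose $\varepsilon_0$. Lemmas 6 and 5 give a controller in $\mathcal K(\lceil m/r\rceil+3N,r)$ that satisfies (16). ∎

### G. Proof of Lemma 6

Group the sites into cells of $r$ consecutive sites, indexed by $p$. Write $K_0=K_++K_-+K_{\rm d}$ for the strictly lower, strictly upper and diagonal parts with respect to cells. Put $m'=r\lceil m/r\rceil$.

*Step 1: sharing states between the two directions.* A strictly lower triangular matrix whose cut blocks have rank at most $m'$ has a realization [19, Ch. 3]
$$x_{p+1}=F_px_p+G_p\psi_{[p]},\qquad(K_+\psi)_{[p]}=H_px_p,\qquad x_p\in\mathbb R^{m'},\quad x_1=0 .$$
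Rescale the $x_p$ so that $\|F_p\|\le\frac12$.

Give each cell the space $\mathbb R^{rN}\oplus\mathbb R^{m'}\oplus\mathbb R^{rN}$. Let $\mathsf B$ insert $\psi$ into the first summands, and let $\mathsf C$ read the third summands. Let $\mathsf F_+$ map $(v,x,v')$ in cell $p$ to $(0,x',\eta H_{p+1}x')$ in cell $p+1$, where $x'=F_px+\eta G_pv$, and let it vanish on the last cell. For small $\eta>0$,
$$\|\mathsf F_+\|<1,\qquad\mathsf C(I-\mathsf F_+)^{-1}\mathsf B=\eta^2K_+ .$$
Construct $\mathsf F_-$ from $K_-$ in the same way, on the same spaces and with the same $\eta$. Set
$$\Gamma=(I-\mathsf F_+)^{-1}+(I-\mathsf F_-)^{-1}-I .$$
Since $\mathsf{CB}=0$, we have $\mathsf C\Gamma\mathsf B=\eta^2(K_++K_-)$. For a strict contraction $\mathsf F$, the symmetric part of $(I-\mathsf F)^{-1}$ exceeds $\frac12I$. Hence $\Gamma+\Gamma^\top$ is positive definite, and $-\Gamma^{-1}$ is Hurwitz. Direct multiplication gives
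$$M:=\Gamma^{-1}=(I-\mathsf F_+)(I-\mathsf F_-\mathsf F_+)^{-1}(I-\mathsf F_-).$$
The middle factor is cell-diagonal, so $M$ couples only adjacent cells.

*Step 2: distributing each cell over its sites.* Perturb $M$ slightly so that all blocks $M_{p+1,p}$ and $M_{p,p+1}$ are invertible. Each cell space has dimension $rn'$, where $n'=\lceil m/r\rceil+2N$.

In the first cell, choose increasing subspaces $U_{1,j}$ of dimension $jn'$ and decreasing subspaces $U'_{1,j}$ of dimension $(r-j+1)n'$, for $1\le j\le r$. Propagate them by
$$U_{p+1,j}=M_{p+1,p}U_{p,j},\qquad U'_{p+1,j}=M_{p,p+1}^{-1}U'_{p,j}.$$
There are finitely many cells, so a generic initial choice gives $U_{p,j}\cap U'_{p,j+1}=0$ for all $p$ and all $j<r$. The spaces $V_{p,j}=U_{p,j}\cap U'_{p,j}$ then have dimension $n'$, and
$$U_{p,j}=\bigoplus_{i\le j}V_{p,i},\qquad U'_{p,j}=\bigoplus_{i\ge j}V_{p,i}.$$

Store coordinates for $V_{p,j}$ at the $j$th site of cell $p$. The block $M_{p+1,p}$ sends site $j$ only to sites $i\le j$ of the next cell. The block $M_{p,p+1}$ sends site $j$ only to sites $i\ge j$ of the previous cell. So in these coordinates $M$ couples sites at most $r$ apart, while $\mathsf B$ and $\mathsf C$ remain cell-diagonal.

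*Step 3: the controller.* Add $N$ states $v_i$ at each site, and take
$$\dot v=-v+\psi,\qquad\dot\xi=-M\xi+\mathsf Bv,\qquad u=\eta^{-2}\mathsf C\xi+K_{\rm d}v .$$
This controller belongs to $\mathcal K(\lceil m/r\rceil+3N,r)$, and its state matrix is Hurwitz. Its steady-state gain $\eta^{-2}\mathsf CM^{-1}\mathsf B+K_{\rm d}$ tends to $K_0$ as the perturbation in Step 2 tends to zero. ∎
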